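\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\x{\mathbf{x}} \def\y{\mathbf{y}} \def\z{\mathbf{z}} \def\f{\mathbf{f}}

\title{A Tight Fairness--Efficiency Bound for Traffic Routing with\\ Polynomial Travel Times via Restricted Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A traffic assignment of minimum total travel time can give very different travel times to users making the same trip. The $\beta$-fair system optimum problem asks for an efficient assignment in which these times differ by a factor of at most $\beta$. For polynomial travel times with non-negative coefficients and degree at most $m$, and $1<\beta<m+1$, the interpolated assignment (I-TAP) of Jalota et al.\ is $\beta$-fair and has relative efficiency loss at most $\frac{m+1-\beta}{\beta-1}\Delta$. Here $\Delta$ is the normalized gap in the Beckmann potential between the system optimum and the user equilibrium.

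For the same travel times and every $1\le\beta<m+1$, we determine the exact worst-case cost of $\beta$-fairness under given bounds on $\Delta$ and on the price of anarchy. Our method confines users to paths of minimum marginal cost at the system optimum and interpolates there. Its loss is at most $\frac{(m+1)(m+1-\beta)}{(m+2)\beta-(m+1)}\Delta$, and no method can guarantee a smaller coefficient. At $\beta=1$ the loss is thus linear in $\Delta$, whereas I-TAP can lose order $\sqrt\Delta$. For a single origin-destination pair, we also find the best coefficient when a bound on the unfairness of the system optimum is given.
\end{abstract}

\section{Introduction}

Route guidance must reconcile two goals. The system optimum (SO) minimizes total travel time, but may send some users on much slower routes than others with the same origin-destination (O-D) pair. The user equilibrium (UE) treats such users equally, but its total travel time exceeds the optimum by a factor $\bar\rho$, the price of anarchy of the instance.

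Jalota, Solovey, Tsao, Zoepf and Pavone~\cite{itap} balance these goals with I-TAP, which minimizes a convex combination of the SO and UE objectives with weight $\alpha$ on the former. Suppose that travel times are polynomials with non-negative coefficients and degree at most $m$. Their two theorems state that the solution has unfairness at most $\beta=1+m\alpha$, and that the ratio $\rho$ of its total travel time to the optimum satisfies
\begin{equation}\label{eq:old}
\rho\le\min\Big\{\bar\rho,\ 1+\frac{1-\alpha}{\alpha}\,\Delta\Big\}.
\end{equation}
The \emph{potential gap} $\Delta$ is the increase in the UE objective from the UE to the SO, divided by the optimal total travel time. Work on altruism and approximate equilibria~\cite{ck,cks,bss} gives, for $1\le\beta<m+1$, the instance-independent bound
\begin{equation}\label{eq:pos}
\rho\le\rho_m(\beta):=\Big[\beta\Big(1-\frac{m}{m+1}\Big(\frac{\beta}{m+1}\Big)^{1/m}\Big)\Big]^{-1}.
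\end{equation}

The coefficient of $\Delta$ in~\eqref{eq:old} diverges as $\beta\to1$, which is where fairness is strongest. We show that it cannot be lowered for I-TAP, or for any method that returns a $\beta$-approximate equilibrium. A different convex program, however, lowers it to the smallest possible value.

\paragraph{Contributions.}
We introduce the restricted interpolated traffic assignment problem (R-TAP), which minimizes the I-TAP objective over paths of minimum marginal cost at the SO. Moving traffic among these paths has no first-order effect on total travel time. For the polynomial travel times above and $1\le\beta<m+1$, we prove the following.

First, on every network and for any number of O-D pairs, R-TAP returns a $\beta$-fair flow with
\begin{equation}\label{eq:kappa}
\rho\le F(\Delta)\le\min\{1+\kappa\Delta,\ \rho_m(\beta)\},\qquad
\kappa:=\frac{(m+1)(m+1-\beta)}{(m+2)\beta-(m+1)},
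\end{equation}
for an explicit function $F$ depending on $m$ and $\beta$ (Theorem~\ref{thm:main} and Lemma~\ref{lem:fair}). For $\beta>1$, the coefficient $\kappa$ is smaller than that in~\eqref{eq:old} by the factor $1+\frac{\beta}{(m+1)(\beta-1)}$. At $\beta=1$ it is finite and equals $m(m+1)$.

Second, the cheaper of R-TAP and the UE achieves $\min\{\bar\rho,F(\Delta)\}$. This is the best guarantee that any $\beta$-fair flow can offer, for every pair of upper bounds on $\bar\rho$ and $\Delta$ (Theorem~\ref{thm:tight}).

Third, for a single O-D pair whose SO has unfairness $u$, a variant with parameter $\theta\in[0,1)$ has unfairness at most $1+\theta(u-1)$ (Theorem~\ref{thm:frozen}). This replaces the degree $m$ in the fairness bound of~\cite{itap} by $u-1\le m$, and it also holds for non-polynomial convex travel times. For polynomial ones, it yields the best coefficient of $\Delta$ as a function of $m$, $\beta$ and $u$ (Corollary~\ref{cor:single}).

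Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:method} presents and analyzes R-TAP. Section~\ref{sec:pricing} gives tolls that enforce it, Section~\ref{sec:numbers} compares the bounds numerically, and Section~\ref{sec:conclusion} concludes. The appendix proves the scalar inequalities used in the analysis.

\section{Related Work}\label{sec:related}

Jahn et al.~\cite{jahn} promote fairness by minimizing total travel time over paths that are short with respect to fixed ``normal lengths''. We also restrict paths using fixed lengths, but here the restriction secures efficiency and the objective secures fairness. The unfairness of the SO was bounded by Roughgarden~\cite{unfair}, Correa et al.~\cite{css} and Su et al.~\cite{su}. The work closest to ours is~\cite{itap}, from which we take the problem, the interpolated objective, the parameter $\Delta$ and the argument of Lemma~\ref{lem:fair}. Positive paths are due to Basu et al.~\cite{basu}.

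The I-TAP solutions are the equilibria of the uniformly altruistic users of Chen and Kempe~\cite{ck}. Christodoulou et al.~\cite{cks} showed that~\eqref{eq:pos} is the tight price of stability of approximate equilibria, and Bonifaci et al.~\cite{bss} studied the corresponding question for bounded tolls. Cheng and Jiang~\cite{cj} recently gave tight comparisons between the costs of approximate and exact equilibria. These results concern approximate equilibria, which by Lemma~\ref{lem:sep} cannot achieve~\eqref{eq:kappa}. Our proof combines optimality conditions with multipliers and checks the result term by term. This is a standard technique in that literature; see Bil\`o~\cite{bilo}.

Improving an equilibrium by deleting edges is the subject of selfish network design~\cite{design}. In particular, Fotakis et al.~\cite{fks} study instances in which an optimal flow is an equilibrium on its own support. Theorem~\ref{thm:main} at $\beta=1$ bounds the loss on that support when this property fails.

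\section{Model and Problem Definition}\label{sec:model}

Let $G=(V,E)$ be a finite directed graph. Each commodity $k\in K$ routes a demand $d_k>0$ on the set $\mathcal P_k$ of simple paths from its origin to a distinct destination. A path flow $\f$ induces commodity edge flows $x^k_e$ and total edge flows $\x=(x_e)_{e\in E}$. Each travel time $t_e:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is convex, non-decreasing, continuously differentiable, and positive on $(0,\infty)$. We write $t(\x)=(t_e(x_e))_{e\in E}$ and $t_P(\x)=\sum_{e\in P}t_e(x_e)$.

For an integer $m\ge1$, a \emph{degree-$m$ instance} is one in which every $t_e$ is a polynomial of degree at most $m$ with non-negative coefficients.

\subsection{Traffic Assignment}

The total travel time, the Beckmann potential and their interpolation are
\[
H(\x)=\sum_e x_et_e(x_e),\qquad \Phi(\x)=\sum_e\int_0^{x_e}t_e(\xi)\,d\xi,\qquad h_\alpha=\alpha H+(1-\alpha)\Phi,
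\]
where $\alpha\in[0,1]$. All three are convex. We fix an SO, that is, a path flow $\f^{SO}$ whose edge flow $\y$ minimizes $H$. We also fix a UE edge flow $\z$, which minimizes $\Phi$. The program I-TAP$_\alpha$ minimizes $h_\alpha$ over all feasible flows. The partial derivatives of $h_\alpha$ are
\[
c_e(x_e)=t_e(x_e)+\alpha x_et_e'(x_e).
\]
By the first-order conditions, a minimizer of any of these objectives uses only paths that are shortest, among those allowed, with respect to the partial derivatives at the minimizer.

\subsection{Fairness and Efficiency Metrics}

The inefficiency ratio, the price of anarchy and the potential gap are
\[
\rho(\x)=\frac{H(\x)}{H(\y)},\qquad\bar\rho=\rho(\z),\qquad\Delta=\frac{\Phi(\y)-\Phi(\z)}{H(\y)}.
\]
A path $P\in\mathcal P_k$ is \emph{positive} if $x_e^k>0$ for all $e\in P$. The \emph{unfairness} $U(\f)$ is the largest ratio $t_P(\x)/t_Q(\x)$ over positive paths $P,Q$ of a common commodity. We use the following standard fact (cf.~\cite[Lemma 2]{basu}).

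\begin{lemma}[Unions of Shortest Paths]\label{lem:paths}
In a graph with non-negative edge weights, an O-D path is shortest if each of its edges lies on some shortest O-D path. In particular, if a commodity uses only shortest paths, then all its positive paths are shortest.
\end{lemma}
\begin{proof}
Let $\pi$ denote distance from the origin. An edge $(a,b)$ on a shortest path has weight $\pi(b)-\pi(a)$, and these differences telescope along the given path.
\end{proof}

\subsection{$\beta$-Fair System Optimum}

A flow is \emph{$\beta$-fair} if $U(\f)\le\beta$. The $\beta$-fair system optimum problem~\cite{itap} minimizes $H$ over such flows. It is feasible for all $\beta\ge1$, because the UE is $1$-fair by Lemma~\ref{lem:paths}.

A flow is a \emph{$\beta$-approximate equilibrium} if every used path takes at most $\beta$ times as long as any path of its commodity. This notion compares used paths with all paths, whereas $\beta$-fairness compares positive paths only.

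\subsection{Toy Network Example}\label{sec:toy}

The following network, whose shape appears in~\cite[Example 4]{su}, shows that the distinction matters. Fix $1\le\beta<m+1$ and a small $\epsilon>0$. Demands $1-\epsilon$ and $\epsilon$ travel from $v_1$ and $v_2$, respectively, to $v_3$. The edges $(v_1,v_3)$, $(v_2,v_1)$ and $(v_2,v_3)$ have travel times $\xi^m$, $\epsilon$ and $\beta(1+\epsilon)$ at load $\xi$.

If $(v_2,v_3)$ carries flow, then the route through $v_1$ takes less than $1+\epsilon$. So the only $\beta$-approximate equilibrium is the UE, which leaves this edge empty. The SO sends the whole second commodity along it, since $\beta(1+\epsilon)<\epsilon+(m+1)(1-\epsilon)^m$. Hence
\begin{equation}\label{eq:toy}
\begin{gathered}
H(\z)=1+\epsilon^2,\qquad H(\y)=1-(m+1-\beta)\epsilon+O(\epsilon^2),\\
\Phi(\y)-\Phi(\z)=(\beta-1)\epsilon(1+\epsilon)+\tfrac m2\epsilon^2+O(\epsilon^3).
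\end{gathered}
\end{equation}
The SO is $1$-fair, so fairness does not require this loss. The loss comes from using a fast path of high marginal cost.

\section{A Method for $\beta$-Fair System Optimum}\label{sec:method}

Our method excludes such paths. We define it in Section~\ref{sec:def}, prove its guarantees in Section~\ref{sec:eff}, and show that they are optimal in Section~\ref{sec:opt}. Section~\ref{sec:frozen} treats instances whose SO is already nearly fair, and Section~\ref{sec:comp} discusses computation.

\subsection{Restricted Interpolated Traffic Assignment}\label{sec:def}

Let $\eta=\nabla H(\y)$ be the vector of marginal costs at the SO, and let $\ell_k$ be the least $\eta$-length of a path in $\mathcal P_k$.

\begin{definition}[R-TAP]
A family of subgraphs $(G_k)_{k\in K}$ is \emph{admissible} if $G_k$ contains every path used by commodity $k$ in $\f^{SO}$, and every path of $\mathcal P_k$ in $G_k$ has $\eta$-length $\ell_k$. Let $\widehat\Omega$ be the set of feasible flows that route each commodity $k$ inside $G_k$. The program R-TAP$_\alpha$ minimizes $h_\alpha$ over $\widehat\Omega$.
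\end{definition}

By Lemma~\ref{lem:paths}, two natural families are admissible. In the \emph{support family}, $G_k$ consists of the edges with $y_e^k>0$. In the \emph{shortest-path family}, $G_k$ is the union of the $\eta$-shortest paths in $\mathcal P_k$.

Every flow in $\widehat\Omega$, including the SO, satisfies $\eta\cdot\x=\sum_kd_k\ell_k$. Therefore
\begin{equation}\label{eq:face}
\nabla H(\y)\cdot(\x-\y)=0\qquad\text{for all flows in }\widehat\Omega.
\end{equation}
Our bounds hold with the \emph{restricted gap}
\[
\widehat\Delta:=\frac{\Phi(\y)-\min_{\widehat\Omega}\Phi}{H(\y)}\in[0,\Delta].
\]

\subsection{Solution Efficiency and Fairness of R-TAP}\label{sec:eff}

Fix $m$ and $1\le\beta<m+1$, and let $\alpha=(\beta-1)/m$. For larger $\beta$ the SO is itself $\beta$-fair, by Lemma~\ref{lem:fair} below. Define
\[
s_*=\Big(\frac{\beta}{m+1}\Big)^{1/m},\qquad p(s)=s^m+\frac{m\beta(1-s)}{m+1},\qquad q(s)=\frac{p(s)-1+m\beta(1-s)}{m+1}.
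\]
On $[s_*,1]$ we have $p>0$, $p'(s)=m\big(s^{m-1}-\frac\beta{m+1}\big)>0$ and $(m+1)q'=p'-m\beta<0$. Also $p(1)=1$, $q(1)=0$ and $1/p(s_*)=\rho_m(\beta)$. Thus, with $\delta_*=q(s_*)/p(s_*)$, the equations
\begin{equation}\label{eq:F}
F\Big(\frac{q(s)}{p(s)}\Big)=\frac1{p(s)}\quad(s_*\le s\le1),\qquad F(\delta)=\rho_m(\beta)\quad(\delta\ge\delta_*)
\end{equation}
define a continuous function on $[0,\infty)$. It has $F(0)=1$ and increases strictly on $[0,\delta_*]$. For example, when $m=1$,
\[
F(\delta)=\min\Big\{1+\frac{2(2-\beta)}{3\beta-2}\,\delta,\ \frac4{\beta(4-\beta)}\Big\}.
\]

\begin{theorem}[R-TAP Solution Efficiency]\label{thm:main}
Consider a degree-$m$ instance, $1\le\beta<m+1$ and $\alpha=(\beta-1)/m$. For any admissible family, every optimal solution $\x$ of R-TAP$_\alpha$ satisfies
\[
\rho(\x)\le F(\widehat\Delta)\le F(\Delta).
\]
Moreover, $F(\delta)\le\min\{1+\kappa\delta,\rho_m(\beta)\}$ for all $\delta\ge0$, with $\kappa$ as in~\eqref{eq:kappa}.
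\end{theorem}

The proof establishes one linear bound for each point of the curve~\eqref{eq:F}. For $\sigma\in[s_*,1]$, set
\[
\nu=\frac1{m+1},\quad B=\frac{(m+1)\sigma^{m-1}}\beta-1,\quad A=1-\nu B,\quad\mu=\frac{m\sigma^{m-1}}\beta,\quad C=Ap(\sigma)+Bq(\sigma).
\]
Then $0\le B\le m$, so $A\ge\nu$ and $C>0$. For all $s\ge0$,
\begin{equation}\label{eq:tangent}
Ap(s)+Bq(s)=s^m+m\sigma^{m-1}(1-s)-\nu B\ \ge\ C,
\end{equation}
since the middle expression is convex and stationary at $s=\sigma$. The next lemma is proved in Appendix~\ref{app:proof}. Its second part is the inequality behind the known bound~\eqref{eq:pos}, and we include it for completeness.

\begin{lemma}[Monomial Inequalities]\label{lem:mono}
For $\sigma\in[s_*,1]$, $j\in\{0,\dots,m\}$ and $x,y\ge0$,
\begin{align*}
\text{(i)}\quad& Cx^{j+1}\le Ay^{j+1}+B\,\frac{y^{j+1}-x^{j+1}}{j+1}-\mu(1+j\alpha)x^j(y-x)+\nu(j+1)y^j(x-y),\\
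\text{(ii)}\quad& p(s_*)\,x^{j+1}\le y^{j+1}-(1+j\alpha)x^j(y-x).
\end{align*}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $t_e(\xi)=\sum_ja_{ej}\xi^j$. Apply Lemma~\ref{lem:mono}(i) at $(x_e,y_e)$, multiply by $a_{ej}\ge0$, and sum over $e$ and $j$. This gives
\begin{equation}\label{eq:master}
CH(\x)\le AH(\y)+B\big(\Phi(\y)-\Phi(\x)\big)-\mu\nabla h_\alpha(\x)\cdot(\y-\x)+\nu\nabla H(\y)\cdot(\x-\y).
\end{equation}
The SO is feasible for R-TAP, so the optimality of $\x$ gives $\nabla h_\alpha(\x)\cdot(\y-\x)\ge0$. The last term vanishes by~\eqref{eq:face}. Dividing by $H(\y)$, we get
\[
C\rho(\x)\le A+B\widehat\Delta.
\]

If $\widehat\Delta\le\delta_*$, choose $\sigma$ with $q(\sigma)/p(\sigma)=\widehat\Delta$. The right side is then $C/p(\sigma)$, so $\rho(\x)\le1/p(\sigma)=F(\widehat\Delta)$.

If $\widehat\Delta>\delta_*$, sum Lemma~\ref{lem:mono}(ii) in the same way to get
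\[
p(s_*)H(\x)\le H(\y)-\nabla h_\alpha(\x)\cdot(\y-\x)\le H(\y).
\]
Again $\rho(\x)\le F(\widehat\Delta)$. The bounds $F(\widehat\Delta)\le F(\Delta)$ and $F\le\rho_m(\beta)$ follow from monotonicity.

Finally, take $\sigma=1$, for which $C=A$ and $B/A=\kappa$. Dividing~\eqref{eq:tangent} by $Ap(s)$ gives $1/p(s)\le1+\kappa q(s)/p(s)$ on $[s_*,1]$. Thus $F(\delta)\le1+\kappa\delta$ on $[0,\delta_*]$, and also beyond $\delta_*$, where $F$ is constant.
\end{proof}

The restriction preserves the fairness guarantee of~\cite[Theorem 2]{itap}, with the same argument.

\begin{lemma}[Feasibility of R-TAP]\label{lem:fair}
In a degree-$m$ instance and for any $\alpha\in[0,1]$, every optimal solution of R-TAP$_\alpha$ has unfairness at most $1+m\alpha$.
\end{lemma}
\begin{proof}
Commodity $k$ uses only $c$-shortest paths of $G_k$. By Lemma~\ref{lem:paths}, any two of its positive paths $P,Q$ have equal $c$-lengths $c_P=c_Q$. Since $t_e\le c_e\le(1+m\alpha)t_e$, we obtain $t_P(\x)\le c_P=c_Q\le(1+m\alpha)t_Q(\x)$.
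\end{proof}

\begin{remark}
For general convex travel times and $\alpha>0$, the inequality $h_\alpha(\x)\le h_\alpha(\y)$ gives $\rho(\x)\le1+\frac{1-\alpha}\alpha\widehat\Delta$. So the cheaper of R-TAP and the UE satisfies~\eqref{eq:old} in that generality as well.
\end{remark}

\subsection{Optimality of R-TAP}\label{sec:opt}

By Theorem~\ref{thm:main} and Lemma~\ref{lem:fair}, the cheaper of R-TAP$_\alpha$ and the UE is $\beta$-fair and has inefficiency ratio at most $\min\{\bar\rho,F(\Delta)\}$. We now show that no method, whatever its running time, has a better guarantee.

\begin{theorem}[Exact Price of Fairness]\label{thm:tight}
Let $1\le\beta<m+1$, $R\ge1$ and $\delta\ge0$. Over all degree-$m$ instances with $\bar\rho\le R$ and $\Delta\le\delta$, the largest inefficiency ratio of a best $\beta$-fair flow is exactly
\[
\min\{R,F(\delta)\}.
\]
It is attained on two parallel edges. Moreover, $F(\delta)=1+\kappa\delta+o(\delta)$ as $\delta\to0$, so the coefficient $\kappa$ cannot be lowered.
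\end{theorem}
\begin{proof}
The upper bound was just noted. If the minimum equals one, two identical constant edges attain it. Otherwise choose $s\in[s_*,1)$ with $1/p(s)=\min\{R,F(\delta)\}$. Then $q(s)/p(s)\le\delta$, because $F$ increases strictly on $[0,\delta_*]$. Route a unit demand over two parallel edges with
\[
t_1(\xi)=\xi^m,\qquad t_2(\xi)=\beta+\Big(s^m-\frac\beta{m+1}\Big)\Big(\frac\xi{1-s}\Big)^m.
\]
The coefficients are non-negative since $s\ge s_*$. At $(s,1-s)$ both marginal costs equal $(m+1)s^m$, so $\y=(s,1-s)$. Since $t_1(1)\le t_2(0)$, we have $\z=(1,0)$. Substitution gives
\[
H(\z)=1,\qquad H(\y)=p(s),\qquad\Phi(\z)=\frac1{m+1},\qquad\Phi(\y)=\frac{p(s)+m\beta(1-s)}{m+1}.
\]
Hence $\bar\rho=1/p(s)\le R$ and $\Delta=q(s)/p(s)\le\delta$.

A flow using both edges has $t_1<1$ and $t_2\ge\beta$, so it is not $\beta$-fair. The flow using only the second edge has total travel time at least $\beta\ge1$. Thus $\z$ is a best $\beta$-fair flow, and its ratio is $1/p(s)$.

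For the last claim, at $\delta=q(s)/p(s)$ we have $(F(\delta)-1)/\delta=(1-p(s))/q(s)$. As $s\to1$, this tends to $-p'(1)/q'(1)=\kappa$.
\end{proof}

Theorem~\ref{thm:tight} remains true if unfairness compares only used paths. That measure is at most $U$, and the two agree on parallel edges.

We next show that a sharper analysis of the earlier methods could not give Theorem~\ref{thm:main}.

\begin{lemma}[Separation from I-TAP]\label{lem:sep}
Fix $1\le\beta<m+1$ and $\alpha=(\beta-1)/m$. There are degree-$m$ instances with $\Delta\to0^+$ on which every $\beta$-approximate equilibrium, and every $\beta$-fair I-TAP solution for any parameter, satisfies
\[
\rho-1\ge(1-o(1))\cdot\begin{cases}\frac{1-\alpha}\alpha\,\Delta&\text{if }\beta>1,\\[2pt]\sqrt{2m\Delta}&\text{if }\beta=1.\end{cases}
\]
\end{lemma}
\begin{proof}
Add to the network of Section~\ref{sec:toy} a disjoint pair of parallel edges with unit demand and travel times $\epsilon^3\xi^m$ and $\epsilon^3\beta$. This changes $H$ and $\Phi$ by $O(\epsilon^3)$. A $\beta$-approximate equilibrium still leaves $(v_2,v_3)$ empty, so by~\eqref{eq:toy} it has $\rho-1\sim(m+1-\beta)\epsilon$. Also $\Delta\sim(\beta-1)\epsilon$ if $\beta>1$, and $\Delta\sim m\epsilon^2/2$ if $\beta=1$. This proves the claim for approximate equilibria.

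If $\alpha'\le\alpha$, a solution of I-TAP$_{\alpha'}$ is a $\beta$-approximate equilibrium, since $t_e\le c_e\le\beta t_e$. If $\alpha'>\alpha$, it uses both added edges, with a load $\xi$ on the first satisfying $(1+m\alpha')\xi^m=\beta$. Its unfairness is then at least $1+m\alpha'>\beta$.
\end{proof}

\subsection{Fairness Relative to the System Optimum}\label{sec:frozen}

In this section we use the support family, and $u$ is any upper bound on $U(\f^{SO})$. For flows in $\widehat\Omega$ we then have $t(\y)\cdot\x\ge H(\y)/u$. Convexity gives $\Phi(\y)-\Phi(\x)\le t(\y)\cdot(\y-\x)$, so
\[
\widehat\Delta\le\min\{\Delta,\ 1-1/u\}.
\]
In any degree-$m$ instance, R-TAP$_0$ is therefore perfectly fair and has $\rho\le1+m(m+1)(1-1/u)$.

To obtain a loss that vanishes as $\beta$ approaches $u$, we interpolate using the fixed SO tolls $\tau_e^*=y_et_e'(y_e)$.

\begin{theorem}[Contraction of Unfairness]\label{thm:frozen}
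Let $\theta\in[0,1)$, and let $\f$, with edge flow $\x$, minimize $\Phi(\x)+\theta\,\tau^*\cdot\x$ over $\widehat\Omega$ for the support family. For the convex travel times of Section~\ref{sec:model}:
\begin{enumerate}
\item[(i)] Any two positive paths $P,Q$ of a commodity in $\f$ satisfy $t_P(\x)-t_Q(\x)=\theta\,(t_P(\y)-t_Q(\y))$.
\item[(ii)] If there is a single commodity, then $U(\f)\le1+\theta(u-1)$.
\item[(iii)] In a degree-$m$ instance, $\rho(\x)\le1+\frac{m(m+1)(1-\theta)}{1+m\theta}\widehat\Delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By Lemma~\ref{lem:paths}, the positive paths of commodity $k$ have equal lengths under $t(\x)+\theta\tau^*$. They lie in $G_k$, where $\sum_{e\in P}\tau_e^*=\ell_k-t_P(\y)$. So there is a number $\lambda_k$ such that all of them satisfy
\begin{equation}\label{eq:affine}
t_P(\x)=\lambda_k+\theta\,t_P(\y).
\end{equation}

(ii) Since $\tau^*=\eta-t(\y)$, the optimality of $\x$ and~\eqref{eq:face} give, for any number of commodities,
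\begin{equation}\label{eq:vi}
\big(t(\x)-\theta\,t(\y)\big)\cdot(\y-\x)\ge0.
\end{equation}
Adding the monotonicity inequality $(t(\y)-t(\x))\cdot(\y-\x)\ge0$ shows that $t(\y)\cdot\x\le H(\y)$. For a single commodity with demand $d$, equation~\eqref{eq:affine} now yields
\[
H(\y)\le H(\x)=\lambda d+\theta\,t(\y)\cdot\x\le\lambda d+\theta H(\y).
\]
Let $L>0$ be the least travel time of a positive path at the SO. Then $\lambda\ge(1-\theta)H(\y)/d\ge(1-\theta)L$. Every path in~\eqref{eq:affine} has $t_P(\y)\in[L,uL]$, so
\[
U(\f)\le1+\frac{\theta(u-1)L}{\lambda+\theta L}\le1+\theta(u-1).
\]

(iii) Let $D_g(a,b)=g(a)-g(b)-\nabla g(b)\cdot(a-b)$ be the Bregman divergence of a convex function $g$. For $g(\xi)=\xi^{j+1}$ with $j\ge1$,
\[
jD_g(y,x)-D_g(x,y)=(j+1)\,x\,\big(y^j-jx^{j-1}y+(j-1)x^j\big)\ge0.
\]
Linear functions have zero divergence. Summing over monomials gives $D_\Phi(\x,\y)\le mD_\Phi(\y,\x)$ and $D_H(\x,\y)\le(m+1)D_\Phi(\x,\y)$. Rearranging~\eqref{eq:vi} and applying these bounds, we get
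\[
(1-\theta)\big(\Phi(\y)-\Phi(\x)\big)\ge\theta D_\Phi(\x,\y)+D_\Phi(\y,\x)\ge\frac{\theta+1/m}{m+1}D_H(\x,\y).
\]
By~\eqref{eq:face}, $D_H(\x,\y)=H(\x)-H(\y)$. Dividing by $H(\y)$ proves the claim.
\end{proof}

\begin{corollary}[Optimal Coefficient for One O-D Pair]\label{cor:single}
Let $1\le\beta<u\le m+1$ and $v=\min\{u,1+\frac{m\beta}{m+1}\}$. Every single-commodity degree-$m$ instance with $U(\f^{SO})\le u$ has a $\beta$-fair flow with
\[
\rho\le1+\frac{m(m+1)(v-\beta)}{v-1+m(\beta-1)}\,\Delta.
\]
No smaller coefficient is valid for all such instances.
\end{corollary}
\begin{proof}
If $v=u$, apply Theorem~\ref{thm:frozen} with $\theta=(\beta-1)/(u-1)$. Otherwise the coefficient equals $\kappa$, and Theorem~\ref{thm:main} and Lemma~\ref{lem:fair} apply.

For the lower bound, note that $v>\beta$. Fix $w\in(\beta,v)$ and put $b=\frac{m+1}m(w-1)-(\beta-1)\in(0,1)$. Route a unit demand over parallel edges with
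\[
t_1(\xi)=1-b+b\xi^m,\qquad t_2(\xi)=\beta+a\xi^m.
\]
For small $\epsilon>0$, choose $a>0$ so that $t_2(\epsilon)=t_1(1-\epsilon)+w-1$. The marginal costs $(m+1)t_1-m(1-b)$ and $(m+1)t_2-m\beta$ then agree at $(1-\epsilon,\epsilon)$. So this flow is the SO, and its unfairness tends to $w<u$ as $\epsilon\to0$.

As in Theorem~\ref{thm:tight}, the UE $(1,0)$ is a best $\beta$-fair flow and has total travel time one. Expanding in $\epsilon$ gives
\[
1-H(\y)=m(w-\beta)\epsilon+O(\epsilon^2),\qquad\Phi(\y)-\Phi(\z)=\Big(\beta-1+\frac{w-\beta}{m+1}\Big)\epsilon+O(\epsilon^2).
\]
Any valid coefficient is at least the quotient of these two quantities. Let $\epsilon\to0$ and then $w\to v$.
\end{proof}

\subsection{Computational Tractability and Sensitivity of R-TAP}\label{sec:comp}

As in~\cite{itap}, our theorems refer to exact solutions of convex programs. R-TAP needs the SO and one further assignment problem. Each Frank--Wolfe step for the latter consists of ordinary shortest-path queries in the graphs $G_k$.

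The linear guarantee for degree-$m$ instances tolerates an inexact SO. Let $\tilde\y$ come from any feasible path flow whose positive paths have marginal costs within a factor $1+\epsilon$ of each other, for each commodity. Minimize $h_\alpha$ with each commodity confined to its support in this flow. The proof of Lemma~\ref{lem:fair} is unchanged, and~\eqref{eq:face} is replaced by
\[
\nabla H(\tilde\y)\cdot(\x-\tilde\y)\le\epsilon\,\nabla H(\tilde\y)\cdot\tilde\y\le(m+1)\epsilon H(\tilde\y).
\]
Inequality~\eqref{eq:master} holds for all non-negative vectors. Applying it with $\sigma=1$ and using $\nu\le A$, we obtain
\[
H(\x)\le\big(1+(m+1)\epsilon\big)H(\tilde\y)+\kappa\big(\Phi(\tilde\y)-\Phi(\z)\big).
\]

\section{Pricing to Implement Flows}\label{sec:pricing}

Although the graphs $G_k$ differ between commodities, a single toll per edge enforces R-TAP for the shortest-path family. We consider homogeneous users, with value of time normalized to one.

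\begin{lemma}[Tolls for R-TAP]
Let $\f$, with edge flow $\x$, solve R-TAP$_\alpha$ for the shortest-path family. For all sufficiently large $M$, the flow $\f$ is a UE of the whole network under the non-negative tolls $\tau_e=\alpha x_et_e'(x_e)+M\eta_e$.
\end{lemma}
\begin{proof}
The tolled cost of a path $P\in\mathcal P_k$ is $c_P+M\eta_P$. A used path has $\eta_P=\ell_k$ and minimizes $c_P$ among paths of that $\eta$-length. Each of the finitely many remaining paths has $\eta_P>\ell_k$, so it is more expensive once $M$ is large.
\end{proof}

\section{Numerical Comparison}\label{sec:numbers}

The table evaluates the two coefficients of $\Delta$ for $m=4$, the degree of the usual BPR travel time function.

\begin{center}
\begin{tabular}{lcccccc}
\toprule
Unfairness $\beta$ & 1 & 1.05 & 1.1 & 1.25 & 1.5 & 2\\
\midrule
I-TAP: $(1-\alpha)/\alpha$ & $\infty$ & 79 & 39 & 15 & 7 & 3\\
R-TAP: $\kappa$ & 20 & 15.19 & 12.19 & 7.5 & 4.38 & 2.14\\
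\bottomrule
\end{tabular}
\end{center}

As an example, take the toy network with $m=4$, $\beta=1$ and $\epsilon=0.01$. Here $\Delta\approx0.000206$. The earlier guarantees are $\bar\rho\approx1.0406$ and $\rho_4(1)\approx2.15$, while Theorem~\ref{thm:main} guarantees $\rho<1.0042$. These figures compare guarantees only. We have not run experiments on road networks, and we do not claim that R-TAP is cheaper than I-TAP on every instance.

\section{Conclusion and Future Work}\label{sec:conclusion}

For polynomial travel times with non-negative coefficients, we determined the worst-case cost of $\beta$-fairness under given bounds on the potential gap and the price of anarchy. The cheaper of R-TAP and the UE meets this bound.

Two questions remain. Theorem~\ref{thm:frozen} contracts travel time differences for any number of commodities, but its ratio bound is proved for only one. What is the analogue of Corollary~\ref{cor:single} for several commodities? Also, the multiplier $M$ of Section~\ref{sec:pricing} may be large, and the best guarantee under a budget on tolls is unknown to us.

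\appendix
\section{Proof of Lemma~\ref{lem:mono}}\label{app:proof}

We reduce degree $j$ to degree $m$ by a change of variable that preserves the linear terms. The following estimate controls the remainder.

\begin{lemma}[Degree Comparison]\label{lem:degree}
Let $1\le j\le m$ be integers, $s\in[0,1]$ and $r=1-j(1-s)/m$. Then
\[
0\le(m+1)(r^m-s^j)\le(m-j)(1-s)(1-s^j).
\]
\end{lemma}
\begin{proof}
The weighted AM--GM inequality gives $r\ge s^{j/m}$, which is the lower bound. The upper bound is trivial for $j=m$. By continuity we may therefore assume $j<m$ and $0<s<1$. Put $w=j(1-s)$.

If $j=1$, Taylor's theorem gives $r^m-s=(1-w/m)^m-1+w\le\frac{m-1}{2m}w^2$. This suffices because $m+1\le2m$.

If $j\ge2$, let $v=1-w/n\in(0,1)$ and $\varphi(n)=v^n$ for real $n\in[j,m]$. Then $\varphi(j)=s^j$, $\varphi(m)=r^m$ and $\varphi'(n)=v^n\big(\ln v+\frac{1-v}v\big)\ge0$. Furthermore,
\[
\ln v+\frac{1-v}v\le\frac{(1-v)^2(2-v)}{2v}\le\frac23(1-v)\frac{v^{-2}-1}2\le\frac23(1-v)\frac{v^{-n}-1}n.
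\]
The first step uses $\ln v\le-(1-v)-(1-v)^2/2$. The second is equivalent to $3v^2-4v+2\ge0$, which always holds. The third uses $n\ge2$ and the convexity of $a\mapsto v^{-a}$ for fixed $v$. Consequently,
\[
\varphi'(n)\le\frac{2w}{3n^2}\big(1-\varphi(n)\big)\le\frac{2w}{3n^2}(1-s^j).
\]
Integrating over $[j,m]$ gives $r^m-s^j\le\frac2{3m}(m-j)(1-s)(1-s^j)$. This suffices because $2(m+1)\le3m$.
\end{proof}

We now prove Lemma~\ref{lem:mono}. The definitions of the multipliers give
\[
A+B=\mu+\nu,\qquad\gamma:=A-\nu-\alpha\mu=1-\sigma^{m-1}\ge0,
\]
and~\eqref{eq:tangent} at $s=1$ gives $A\ge C$. For $j=0$, the right sides of (i) and (ii) are $Ax$ and $x$, so both claims hold.

Let $j\ge1$. By homogeneity and continuity it suffices to take $x=1$ and $y=s\ge0$. For integers $n\ge1$, write $T_n(s)=s^n-1-n(s-1)\ge0$. When $s\le1$, let $r=1-j(1-s)/m\in[0,1]$, so that $m(r-1)=j(s-1)$.

\paragraph{Part (i).}
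The right side minus the left side is
\[
g_j(s)=b_js^{j+1}+\nu(j+1)s^j+\mu(1+j\alpha)(1-s)-\frac B{j+1}-C,
\]
where
\[
b_j=A+\frac B{j+1}-\nu(j+1)=\nu(m-j)+B\Big(\frac1{j+1}-\frac1{m+1}\Big)\ge\nu(m-j).
\]
In particular $b_m=0$. Since $\mu\beta=m\sigma^{m-1}$, inequality~\eqref{eq:tangent} shows that $g_m\ge0$ on $[0,\infty)$.

For general $j$, we have $g_j(1)=A-C$ and $g_j'(1)=(j+1)(A-\nu)+B-\mu(1+j\alpha)=j\gamma$. Hence
\[
g_j(s)=A-C+j\gamma(s-1)+b_jT_{j+1}(s)+\nu(j+1)T_j(s).
\]
If $s\ge1$, every term is non-negative. If $s<1$, we compare with $g_m(r)$, which has the same constant and linear terms. Using $T_{j+1}(s)-T_j(s)=(1-s)(1-s^j)$ and $T_m(r)-T_j(s)=r^m-s^j$, we find
\begin{align*}
g_j(s)-g_m(r)&\ge\nu\big[(m-j)T_{j+1}(s)+(j+1)T_j(s)-(m+1)T_m(r)\big]\\
&=\nu\big[(m-j)(1-s)(1-s^j)-(m+1)(r^m-s^j)\big].
\end{align*}
This is non-negative by Lemma~\ref{lem:degree}, so $g_j(s)\ge g_m(r)\ge0$.

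\paragraph{Part (ii).}
The right side is $\psi_j(s)=1+j(1-\alpha)(s-1)+T_{j+1}(s)$. For $s\ge1$ it is at least $1\ge p(s_*)$.

On $[0,1]$, the function $s\mapsto T_{j+1}(s)-T_{m+1}(r)$ vanishes at $s=1$. Its derivative is
\[
-(j+1)(1-s^j)+\Big(j+\frac jm\Big)(1-r^m)\le0,
\]
because $s^j\le r^m\le1$. The function is therefore non-negative, and $\psi_j(s)\ge\psi_m(r)=r^{m+1}+\beta(1-r)$. The last expression is minimized at $r=s_*$, where it equals $p(s_*)$. \qed

\end{document}
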